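\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\GL}{\mathrm{GL}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cJ}{\mathcal{J}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\title{Universality of Invertible Residual Networks\\ at a Depth Independent of the Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Invertible residual networks (i-ResNets) and Neural ODEs build an invertible map out of simple steps. The standard universality results either enlarge the space or use a number of steps that depends on the target. We show that an absolute number of steps suffices in the original space. For every $p\ge 9$, every orientation-preserving diffeomorphism of $\R^p$ coincides, on any given compact set, with a scalar multiple of an i-ResNet with $860$ blocks. The representation is exact, and the depth depends neither on the map nor on the dimension. The scalar cannot be omitted, even for targets with bounded bi-Lipschitz constant. The same depth then approximates every homeomorphism of $\R^p$, with one extra dimension if it reverses orientation. We conclude with dimension-free depth bounds for affine coupling flows and for gradients of convex functions.
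\end{abstract}

\section{Introduction}

A \emph{residual block} is a map $x\mapsto x+f(x)$ of $\R^p$, where $f$ is computed by a neural network, and a residual network is a composition of such blocks. If $f$ is unrestricted, depth has no bearing on what can be represented, since the single block with $f=h-I$ equals $h$. This changes when each block must be invertible for a structural reason, as in normalizing flows. A block can then make only a restricted kind of move, and a complicated invertible map has to be assembled from several of them. The basic question is how many.

For linear maps the answer is an absolute constant. By a theorem of Ballantine \cite{Bal68}, a real matrix of any size with positive determinant is a product of five symmetric positive definite matrices. For a nonlinear map, the usual method is to join it to the identity by an isotopy and to cut the isotopy into short pieces. The number of pieces grows with the amount of twisting and stretching in the map. We show that an absolute constant suffices for nonlinear maps as well.

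\subsection{Invertible Models}

As in \cite{ZGUA20}, the functions inside a block are arbitrary apart from the stated constraint, because a large enough network can approximate them.

\paragraph{Invertible Residual Networks} An \emph{i-ResNet} \cite{BGC19} of depth $N$ is a composition of $N$ blocks $I+f_i$ with $\Lip(f_i)<1$. A \emph{rescaled i-ResNet} has one more parameter, a scalar $\lambda>0$:
\[
\lambda\,(I+f_N)\circ\cdots\circ(I+f_1).
\]
Some rescaling is needed at fixed depth, since $N$ blocks have Lipschitz constant at most $2^N$.

\paragraph{Neural Ordinary Differential Equations} A \emph{Neural ODE} \cite{CRBD18} maps the initial value of $\mathrm dx/\mathrm dt=f(x,t)$ to the solution at a fixed later time. The role of depth is played by the number of steps needed to integrate the equation.

\paragraph{Coupling and Convex Potential Flows} An \emph{affine coupling} \cite{DSB17} splits the coordinates into two groups and maps $(x,y)$ to $(x,e^{s(x)}\odot y+t(x))$. The split may vary between layers. A layer of a \emph{convex potential flow} \cite{HCTC21} is the gradient of a strongly convex function.

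\subsection{Our Contribution}

Our starting point is the work of Zhang, Gao, Unterman and Arodz \cite{ZGUA20}. They ask whether a homeomorphism with Lipschitz constant $K$ can be approximated by an i-ResNet whose depth depends on $K$. They give counterexamples such as $x\mapsto -x$ on $\R$, and a construction with about $K$ blocks that operates on $\R^{2p}$. Without extra dimensions, factorization into near-identity maps \cite{BEL18} and universality for diffeomorphisms \cite{TIT20,LCF22,ITT23} are known, at a depth that depends on the target. Koehler, Mehta and Risteski \cite{KMR21} obtain constant coupling depth for linear maps, and for matching a distribution in Wasserstein distance, which does not control the map. Abdelgalil and Georgiou \cite{AG26b} recently showed that a diffeomorphism of a closed manifold that is isotopic to the identity is a finite composition of optimal transport maps. They point out the importance of uniform bounds on the number of factors in \cite{AG26a}.

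We prove that rescaled i-ResNets of depth $860$ represent all orientation-preserving diffeomorphisms exactly on compact sets, in all dimensions $p\ge9$ at once (Theorem~\ref{thm:main}). Without the scalar, the question of \cite{ZGUA20} has a negative answer in every dimension $p\ge2$, even for orientation-preserving bi-Lipschitz maps. In the plane the scalar does not help (Theorem~\ref{thm:spiral}). We deduce dimension-free bounds for homeomorphisms and for the other models above. In particular, we obtain a nonlinear form of Ballantine's theorem (Theorem~\ref{thm:coupling}).

The results concern depth only. We give no bound on the size or the conditioning of the blocks, we have not optimized the constant, and we do not treat $3\le p\le8$ without padding.

The obstacle to a dimension-free bound is that covering a cube in $\R^p$ by small sets takes $p+1$ families of disjoint sets, and handling the families one at a time costs a depth that grows with $p$. We use thirteen large sets instead. Each can be squeezed close to a polyhedron of dimension about $p/5$, and near such a polyhedron there is enough room for general position. The main step is to construct a squeeze that has constant depth both before and after conjugation by the target map.

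\section{Background on Monotone Maps and Triangulations}

Smooth means $C^\infty$, and diffeomorphisms are smooth. We use general position and isotopy extension as in \cite{Hir76}. In particular, an orientation-preserving diffeomorphism of $\R^p$ agrees on any given ball with a compactly supported one.

\subsection{Layers and Depth}

A square matrix $A$ is \emph{positive} if $\langle Ae,e\rangle>0$ for all $e\neq0$. Symmetry is not required. Positive matrices form an open convex set. A map $F$ is \emph{monotone} if $\langle F(x)-F(y),x-y\rangle\ge c|x-y|^2$ holds with $c=0$, and \emph{strongly monotone} if it holds with some $c>0$.

A \emph{layer} is a smooth map $\lambda(I+f)$ of $\R^p$ with $\lambda>0$ and $\Lip(f)<1$. Layers are exactly the smooth, Lipschitz, strongly monotone maps: if $F$ has constants $L$ and $c$, then $\Lip(\mu F-I)^2\le1-2\mu c+\mu^2L^2<1$ for small $\mu>0$. A layer is a diffeomorphism, and its inverse is a layer. Since $(I+f)(\lambda x)=\lambda(x+f(\lambda x)/\lambda)$, a composition of $N$ layers is a rescaled i-ResNet of depth $N$.

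For a smooth map $k$ defined near a compact set $Z$, let $d(k;Z)$ be the least $N$ such that $k$ agrees near $Z$ with a composition of $N$ layers. For diffeomorphisms between open sets,
\[
d(k'\circ k;Z)\le d(k;Z)+d(k';k(Z)),\qquad d(k^{-1};k(Z))=d(k;Z).
\]
Given a split of the coordinates into groups $z$ and $y$, a \emph{fibre map over $z$} is a smooth map $(z,y)\mapsto(z,k_z(y))$. It is \emph{positive} if its \emph{fibre derivative} $\partial_yk_z$ is positive everywhere.

\begin{lemma}\label{lem:basic}
Let $Z\subset\R^p$ be compact.
\begin{itemize}
\item[(a)] If $k$ is smooth and $Dk$ is positive on a closed ball containing $Z$ in its interior, then $d(k;Z)\le1$.
\item[(b)] If $k$ is a composition of $n$ positive fibre maps of $\R^p$ over the same $z$, then $d(k;Z)\le n+1$.
\end{itemize}
\end{lemma}
\begin{proof}
(a) On the ball, $k=\lambda(I+f)$ with $\Lip(f)<1$. Extend $f$ by Kirszbraun's theorem, and let $f_\varepsilon$ be a mollification of the extension. Let $\chi$ be a cutoff supported inside the ball and equal to $1$ near $Z$. Then $f_\varepsilon+\chi\cdot(f-f_\varepsilon)$ is smooth and equals $f$ near $Z$. It is a contraction for small $\varepsilon$, because the second term tends to $0$ in $C^1$.

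(b) Write $k=k_n\circ\cdots\circ k_1$ and $E_\delta(z,y)=(z,\delta y)$. The Jacobian of $E_\delta\circ k_1$ has the form $\left(\begin{smallmatrix}I&0\\ \delta B&\delta A\end{smallmatrix}\right)$ with $A$ positive. It is positive on any given ball if $\delta$ is small, so (a) applies. The map $k_2\circ E_\delta^{-1}$ is again a positive fibre map, and we can repeat the argument. One more layer undoes the last scaling.
\end{proof}

\subsection{Regular Subdivisions}

A subdivision of a cube into convex polytopes is \emph{regular} if its full-dimensional cells are the maximal domains of linearity of a convex piecewise affine function. A \emph{wall} is a cell of codimension one. The barycentric subdivision of a regular subdivision is regular: insert the barycenters in order of decreasing dimension, each slightly below the current graph \cite{DRS10}.

\begin{lemma}\label{lem:regular}
Let $h_1$ be a homeomorphism of a cube that is affine on each simplex of a triangulation $\cT_0$. Then $\cT_0$ has a refinement $\cS$ such that $\cS$ and $h_1(\cS)$ are both regular.
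\end{lemma}
\begin{proof}
Let $\varphi=\sum|\ell|$, where $\ell$ runs over affine equations of the walls of $\cT_0$. Its domains of linearity refine $\cT_0$. Define $\psi$ in the same way from $h_1(\cT_0)$. Let $\cS$ be the common refinement of the cells of $\varphi$ and the preimages under $h_1$ of the cells of $\psi$. On each cell of $\varphi$, the function $\psi\circ h_1$ is convex. Hence, for large $M$, the function $M\varphi+\psi\circ h_1$ bends strictly upward across every interior wall of $\cS$, and $\cS$ is regular. The function $M\psi+\varphi\circ h_1^{-1}$ does the same for $h_1(\cS)$.
\end{proof}

\section{Limits on the Capabilities of Shallow i-ResNets}

We first show that the scalar factor and a restriction on the dimension are both needed. The example is the logarithmic spiral, whose factorization into maps of small distortion was studied by Freedman and He \cite{FH88}.

\begin{theorem}\label{thm:spiral}
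Let $p\ge2$, and let $h(x,w)=(x,e^{i\log|w|}w)$ on $\R^{p-2}\times\mathbb C$. On the unit ball, this orientation-preserving bi-Lipschitz map is not a uniform limit of i-ResNets of bounded depth. If $p=2$, it is not a uniform limit of rescaled i-ResNets of bounded depth either.
\end{theorem}
\begin{proof}
Suppose i-ResNets of depth $N$ converge to $h$. After inserting translations, we may assume that all blocks but the last fix $0$. By the Arzel\`a--Ascoli theorem, $h$ is on the ball a composition of $N$ monotone $2$-Lipschitz maps. Let $H_0=I,H_1,\dots,H_N=h$ be the partial compositions. Each is bi-Lipschitz on the ball, because $h$ is bi-Lipschitz and the remaining factors are Lipschitz. Interpolate linearly to define $H_t$ for $t\in[0,N]$. Corresponding chords of $H_{n-1}$ and $H_n$ have nonnegative inner product, so the $H_t$ are uniformly bi-Lipschitz.

By Rademacher's theorem, all the $H_n(\cdot,0)$ are differentiable at some $x_0$ with $|x_0|<1$. The derivative $A_t$ of $H_t(\cdot,0)$ at $x_0$ is injective and Lipschitz in $t$. Choose linear maps $\pi_t:\R^p\to\mathbb C$, Lipschitz in $t$, that vanish on the image of $A_t$ and are isometric on its orthogonal complement. Put
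\[
c(t,r)=\pi_t\big(H_t(x_0,r)-H_t(x_0,0)\big)/r .
\]
For small $r>0$, $|c|$ is bounded away from zero. Otherwise, along a sequence $r\to0$, the point $H_t(x_0,r)$ would be within $o(r)$ of $H_t(x_0+ru,0)$ for some bounded $u$, contradicting the bi-Lipschitz bound. Also, $c$ is Lipschitz in $t$, uniformly in $r$. Therefore $\arg c(N,r)-\arg c(0,r)$ is bounded for a continuous branch of the argument. But $c(0,r)$ is constant, while $c(N,r)$ winds infinitely often as $r\to0$. This is a contradiction.

Now let $p=2$, and let $\phi$ be a rescaled i-ResNet of depth $N$. Each block turns every chord by less than $\pi/2$. So $\arg(\phi(r)-\phi(0))$ changes by less than $N\pi$ between $r=\rho$ and $r=1$. For $h$ it changes by $|\log\rho|$, which rules out convergence when $\rho$ is small.
\end{proof}

Replacing $\log|w|$ by $\frac12\log(|w|^2+\varepsilon)$ exhibits $h$ as a limit of uniformly bi-Lipschitz diffeomorphisms. Thus, without rescaling, the bi-Lipschitz constant does not bound the depth even for smooth targets.

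\section{Representation of Diffeomorphisms by i-ResNets}

We represent a diffeomorphism on larger and larger sets. We start with a neighborhood of a low-dimensional polyhedron, pass to the complement of a polyhedron of high codimension, and end with an arbitrary compact set.

\subsection{Constant Depth Suffices Near a Low-Dimensional Polyhedron}

The first ingredient is a factorization of matrix-valued functions. Bounds of this type for sufficiently large matrices are due to Phillips \cite{Phi94}. We need the matrix size to be linear in the dimension of the base, so we give a proof. It adapts the spectral argument for Bott periodicity in \cite{AS69}.

\begin{lemma}\label{lem:matrix}
Let $P$ be a compact polyhedron of dimension at most $j$, and let $m\ge3(j+1)$. Every null-homotopic continuous map $A:P\to\GL_m^+(\R)$ is a pointwise product of ten continuous maps with positive values.
\end{lemma}
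\begin{proof}
Put $k=j+1$. Extend $A$ to the cone $Y$ over $P$, which has dimension at most $k$. By polar decomposition, at the cost of one factor, $A$ takes values in $\mathrm{SO}(m)$.

Let $E$ be the frame of the first $k$ basis vectors. The condition that $E$ and $AE$ are jointly linearly dependent has codimension $m-2k+1>k$. At the cost of one factor close to $I$, we may assume that it occurs nowhere on $Y$. The orthogonal complement of $E$ and $AE$ is then a bundle of rank $m-2k\ge k$ over a contractible space, so it contains an orthonormal $k$-frame $U$. Rotate $AE$ to $U$, and then $U$ to $-E$, by right angles in $k$ orthogonal planes. Each of these rotations is the square of a positive matrix, as is its inverse. Having used six factors, we may assume that $AE=-E$.

Write the eigenvalues of $A$ as $e^{i\vartheta}$ with $|\vartheta|\le\pi$. Take a fine iterated barycentric subdivision of the cone $Y$. It is collapsible. For each simplex $\sigma$ choose $\delta_\sigma\in(0,1)$ such that no eigenvalue over $\sigma$ has $|\vartheta|=\pi-\delta_\sigma$, and such that simplices of larger dimension have larger $\delta_\sigma$. To do so, reserve a subinterval of $(0,1)$ for each dimension, and note that the $m$ eigenvalues vary little over each simplex. For $y\in\sigma$, let $E_\sigma(y)$ be the invariant subspace belonging to $|\vartheta|>\pi-\delta_\sigma$. It is continuous in $y$. Its dimension is at least $k$, and is even because $\det A=1$.

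For $|\vartheta|<\pi$ let $f(e^{i\vartheta})=i\max(-1,\min(1,2\vartheta/\pi))$. Let $\cJ_\sigma(y)$ be the set of skew-symmetric matrices that restrict to an orthogonal complex structure on $E_\sigma(y)$ and to $f(A(y))$ on its orthogonal complement. These sets form a fibre bundle over $\sigma$. If $\tau$ is a face of $\sigma$, then $f(A)$ is a complex structure on $E_\sigma\cap E_\tau^\perp$. Hence $\cJ_\tau(y)\subset\cJ_\sigma(y)$, and this is the standard inclusion
\[
\mathrm O(2l)/\mathrm U(l)\subset\mathrm O(2l')/\mathrm U(l'),\qquad 2l\ge k .
\]
The fibrations $\mathrm O(2l)/\mathrm U(l)\to\mathrm O(2l+2)/\mathrm U(l+1)\to S^{2l}$ show that this pair is $(k-1)$-connected.

We construct a continuous $J$ on $Y$ with $J(y)\in\cJ_\sigma(y)$ whenever $y\in\sigma$. Start at a vertex and reverse the collapse. Each step adds a simplex $\sigma$ and a facet $\tau$ of it, with $J$ already defined on the other facets. These facets form a deformation retract of $\sigma$, so $J$ extends to a section of $\cJ_\sigma$. Since $\dim\tau\le k-1$, its restriction to $\tau$ can be deformed into $\cJ_\tau$ relative to $\partial\tau$. Extend this deformation over $\sigma$, keeping the other facets fixed.

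The rotation $B=e^{-\pi J/2}A$ never has the eigenvalue $-1$. On $E_\sigma^\perp$ its angles lie in $[-\pi/2,\pi/2]$. On $E_\sigma$ we have $B+I=(J+I)-J(A+I)$, where $|(J+I)e|=\sqrt2|e|$ and $\|A+I\|<1$. So $B$ has a continuous principal square root, which is positive. Finally $A=(e^{\pi J/4})^2(B^{1/2})^2$, and $e^{\pi J/4}$ is positive because $\|J\|\le1$.
\end{proof}

\begin{lemma}\label{lem:fibre}
Let $Z$ be homeomorphic to a compact polyhedron of dimension at most $j$. Let $k$ be a fibre map over $z$, defined near $Z$, with fibres of dimension $m\ge3(j+1)$. Suppose that $z$ is injective on $Z$ and that the fibre derivative is a null-homotopic map $Z\to\GL_m^+(\R)$. Then $d(k;Z)\le12$.
\end{lemma}
\begin{proof}
The set $Z$ is the graph of a continuous function over a compact set $Z_0$. Approximate this function by a smooth $b(z)$. Regard the ten factors from Lemma~\ref{lem:matrix} as functions on $Z_0$, and approximate them by smooth positive $A_1(z),\dots,A_{10}(z)$ defined for all $z$. Define $n_z$ by
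\[
k_z(b(z)+y)=k_z(b(z))+A_1(z)\cdots A_{10}(z)\,n_z(y).
\]
Fix a small $\rho>0$, and then take the approximations close enough. We obtain $|y-b(z)|<\rho$ for $(z,y)\in Z$. We also have $n_z(0)=0$ and $\|Dn_z(y)-I\|\le1/10$ for $|y|\le2\rho$ and $z$ near $Z_0$.

Replace $n_z(y)$ by $y+\chi_1(z)\chi_2(y)(n_z(y)-y)$. Here $\chi_1$ is a cutoff equal to $1$ near $Z_0$, and $\chi_2$ equals $1$ for $|y|\le\rho$, is supported in $|y|<2\rho$, and has slope at most $2/\rho$. The new map is defined everywhere, and its fibre derivative is within $1/2$ of $I$. Cut off $k_z(b(z))$ by $\chi_1$ as well. After absorbing the two fibre translations into adjacent factors, $k$ agrees near $Z$ with a composition of eleven positive fibre maps. Apply Lemma~\ref{lem:basic}(b).
\end{proof}

\begin{theorem}\label{thm:germ}
Let $p\ge5j+4$, let $P\subset\R^p$ be a compact polyhedron of dimension at most $j$, and let $h$ be an orientation-preserving diffeomorphism of $\R^p$. Then $d(h;P)\le26$.
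\end{theorem}
\begin{proof}
Put $a=2j+1$. Write $x=(x^1,x^2,x^3)\in\R^a\times\R^a\times\R^{p-2a}$, and split $h$ in the same way. Make generic linear changes of coordinates close to $I$, first in the source and then in the target. This costs two layers. The chords of $P$ and of $h(P)$ form families of dimension at most $2j<a$, so $x^1$ and $h^2$ become injective on $P$. The $a\times(p-a)$ matrix $B=\partial h^2/\partial(x^2,x^3)$ acquires full rank on $P$, since a drop in rank has codimension $p-2a+1>j$.

The space of such matrices of full rank is $(p-2a-1)$-connected, so $B$ is null-homotopic on $P$. By homotopy lifting, we can append rows $\Psi$ to $B$ to obtain a null-homotopic map $P\to\GL^+_{p-a}(\R)$. Since $x^1$ is injective on $P$, after a small perturbation $\Psi$ is a smooth function of $x^1$. Put
\[
F(x)=\big(x^1,\ h^2(x),\ \Psi(x^1)(x^2,x^3)\big).
\]
This map is injective on $P$ and has invertible derivative there, so it is a diffeomorphism near $P$. It is a fibre map over $x^1$, with fibres of dimension $p-a\ge3j+3$. Lemma~\ref{lem:fibre} gives $d(F;P)\le12$.

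The map $h\circ F^{-1}$ is a fibre map over $x^2$, and $x^2$ is injective on $F(P)$. Its full derivative is null-homotopic on $F(P)$, because $DF$ is null-homotopic on $P$ and $Dh$ extends over $\R^p$. This derivative is block triangular with one identity block. The inclusion $\GL^+_{p-a}(\R)\to\GL^+_p(\R)$ is an isomorphism on homotopy groups in degrees up to $p-a-2>j$, so the fibre derivative is null-homotopic too. Lemma~\ref{lem:fibre} gives $d(h\circ F^{-1};F(P))\le12$.
\end{proof}

\subsection{Constant Depth Suffices Away from a Polyhedron of High Codimension}

The neighborhood of $P$ in Theorem~\ref{thm:germ} may be very thin. We enlarge it by a squeeze between a skeleton and its dual skeleton, as in Stallings' engulfing argument \cite{Sta62}. To realize the squeeze by two layers, we reweight barycentric coordinates in a regular triangulation. This is suggested by toric degenerations of moment maps \cite{GSZ11}.

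\begin{theorem}\label{thm:squeeze}
Let $p\ge5j+4$, let $h$ be a compactly supported diffeomorphism of $\R^p$, and let $K$ be compact. There is a compact polyhedron $X$ of dimension at most $p-j-1$ such that, for every sufficiently small $b\in\R^p$ and every compact $C\subset K\setminus(X+b)$, we have $d(h;C)\le32$.
\end{theorem}
\begin{proof}
\emph{Step 1: the triangulation.}
Choose $c>0$ with $|h(x)-h(y)|\ge c|x-y|$. Interpolate $h$ on the standard triangulation of a fine cubic lattice, with simplices of diameter at most $1$. This gives a piecewise affine $h_1$ with $\|Dh_1-Dh\|\le c/4$ almost everywhere. It is a homeomorphism, since $h_1\circ h^{-1}-I$ is a contraction.

Let $B$ be a closed ball whose interior contains the unit neighborhoods of $K$ and of the support of $h_1$. Let $B'$ be the concentric ball with radius larger by $2$, and let $Q$ be a lattice cube containing the unit neighborhood of $B'$. Apply Lemma~\ref{lem:regular} on $Q$, and let $\cT$ be the barycentric subdivision of the resulting $\cS$. Both $\cT$ and $h_1(\cT)$ are regular. Let $P$ be the subcomplex of $\cT$ spanned by the barycenters of cells of dimension at most $j$, and let $X$ be spanned by the other vertices. Then $\dim P\le j$ and $\dim X\le p-j-1$.

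From now on we use only that $h$ is an orientation-preserving diffeomorphism with lower Lipschitz bound $c$, that $Dh$ is uniformly continuous, and that $\|Dh_1-Dh\|\le c/3$. These properties also hold for $h(\cdot+b)$ when $b$ is small, and a translation can be absorbed into a layer. So it suffices to treat a compact set $C\subset\operatorname{int}B\setminus X$.

\medskip\noindent\emph{Step 2: the squeeze.}
Let $V$ be the vertex set of $\cT$, and let $t_v:Q\to[0,1]$ be the barycentric coordinate of $v\in V$. By Theorem~\ref{thm:germ}, $h$ is a composition of $26$ layers on some open set $O\supset P$. Choose $0<\alpha<1/|V|$ so small that
\begin{itemize}
\item every $x\in C$ has $t_v(x)\ge3\alpha$ for some vertex $v$ of $P$;
\item every $x\in Q$ with $t_v(x)\le3\alpha$ for all vertices $v$ of $X$ lies in $O$.
\end{itemize}
Choose $0<r<1$ such that all $t_v$ and $t_v\circ h_1^{-1}$ vary by less than $\alpha/4$ on balls of radius $r$. We mollify with a radial kernel that is positive on the open ball. For $\eta$ much smaller than $r$, let $u_v$ and $g$ be the mollifications of $t_v$ and $h_1$ at radius $\eta$. Near $B'$,
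\begin{equation}\label{eq:u}
\sum_vu_v=1,\qquad\sum_vu_v(x)\,v=x,\qquad\sum_vu_v(x)\,h_1(v)=g(x).
\end{equation}
In particular, $u=(u_v)$ is an immersion with values in the standard simplex $\Delta\subset\R^V$. For small $\eta$ we have $\|Dg-Dh\|\le c/2$, so $g\circ h^{-1}$ is a layer. The diffeomorphism $g$ is the identity outside $B$.

Let $\chi:\R\to[0,1]$ be smooth, zero exactly on $(-\infty,\alpha]$, and equal to $1$ for large arguments. Let $\Phi_\mu$ be the flow of the vector field $\chi$ on $\R$. For a parameter $\lambda>0$, put $\lambda_v=\lambda$ for the vertices of $P$ and $\lambda_v=0$ for the others. Define $S:\Delta\to\Delta$ by
\[
S_v(t)=\Phi_{\mu(t)+\lambda_v}(t_v),\qquad\text{where $\mu(t)$ is determined by }\sum_vS_v(t)=1 .
\]
Call a coordinate \emph{active} if it exceeds $\alpha$. Active coordinates stay active, and the others do not move. There is always an active coordinate. Hence the sum has positive derivative in $\mu$, and it ranges from a value below $1$ to infinity. So $\mu$ and $S$ are well defined and smooth. For $x\in B$ put
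\[
s(x)=\sum_vS_v(u(x))\,v .
\]

Fix $x\in B$. The vertices that are active in $u(x)$ have $t_v(x)>0$, so they span a simplex $\tau$. The vector $\zeta=S(u(x))-u(x)$ is supported on $\tau$ and has sum zero. Put $e=s(x)-x=\sum\zeta_vv$, and note that $|e|\le1$. On the open star of $\tau$, which is the set where $t_v>0$ for all $v\in\tau$, we have $\partial_et_v=\zeta_v$ for every $v\in V$. If $u_v>\alpha/2$ at some point for all $v\in\tau$, then the $\eta$-ball about that point lies in this star, and so $\partial_eu=\zeta$ there. By continuity, $u(x+\nu e)=u(x)+\nu\zeta$ for $0\le\nu\le1$. Thus
\begin{equation}\label{eq:segment}
u\circ s=S\circ u,\qquad\text{and}\qquad\partial_eu=\zeta\ \text{ near the segment }[x,s(x)].
\end{equation}

If $x\in C$, some vertex $v$ of $P$ has $u_v(x)\ge2\alpha$. Since $S_v\le1$, the quantity $\mu+\lambda$ is bounded above, uniformly in $x\in C$ and in $\lambda$. So $\mu\to-\infty$ as $\lambda\to\infty$. Fix $\lambda$ so large that $S_v(u(x))\le2\alpha$ for all $x\in C$ and all vertices $v$ of $X$. By \eqref{eq:segment} and the choice of $\alpha$,
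\begin{equation}\label{eq:into}
s(C)\subset O .
\end{equation}

\medskip\noindent\emph{Step 3: $S$ is monotone for a suitable weighting.}
Let $t\in\Delta$, let $\xi\in\R^V$ be nonzero with sum zero, and put $\xi'=DS(t)\xi$. We claim that there is $0<\delta<1$, independent of $t$ and $\xi$, for which
\begin{equation}\label{eq:weighted}
\sum_vm_v\,\xi_v\,\xi'_v>0,\qquad\text{where } m_v=\frac1{\chi(S_v(t))+\delta}.
\end{equation}
Indeed, $\xi_v'=\gamma_v\xi_v+\chi(S_v(t))\,D\mu(t)\xi$, where $\gamma_v=\Phi'_{\mu+\lambda_v}(t_v)$ is bounded below on $\Delta$ by some $\gamma>0$. Since $m_v\chi(S_v(t))=1-\delta m_v$ and $\sum\xi_v=0$, the sum in \eqref{eq:weighted} equals
\[
\sum_vm_v\gamma_v\xi_v^2-\big(D\mu(t)\xi\big)\,\delta\sum_vm_v\xi_v .
\]
Put $E=\sum m_v\xi_v^2$. From $m_v\ge1/2$ we get $|D\mu(t)\xi|\le\Lambda\sqrt E$, with $\Lambda$ independent of $\delta$. From $m_v\le1/\delta$ and the Cauchy--Schwarz inequality we get $\delta|\sum m_v\xi_v|\le\sqrt{\delta|V|E}$. So the sum is at least $(\gamma-\Lambda\sqrt{\delta|V|})E$, which proves the claim.

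\medskip\noindent\emph{Step 4: the squeeze takes two layers in the source and in the target.}
Put $\hat s=g\circ s\circ g^{-1}$ and $\hat u=u\circ g^{-1}$. We show that $d(\hat s;g(C))\le2$. The same argument with $h_1$ and $g$ replaced by the identity shows that $d(s;C)\le2$.

Let $\varphi_0$ be a convex function that exhibits the regularity of $h_1(\cT)$, and let $\varphi$ be its mollification at radius $r$. We need two facts.
\begin{itemize}
\item[(A)] On $B$ we have $\hat u\circ\hat s=S\circ\hat u$, \ $(\nabla\hat u_v)\circ\hat s=\nabla\hat u_v$, \ and \ $(\nabla\varphi)\circ\hat s=\nabla\varphi$.
\item[(B)] If $y\in B'$ and $\partial_w^2\varphi(y)=0$ for a vector $w$, then $\partial_w\hat u$ is constant near $y$.
\end{itemize}
For (A), keep the notation of \eqref{eq:segment}. By \eqref{eq:u}, near the segment $[x,s(x)]$ the derivative $\partial_eg$ is the constant vector $\hat e=\sum\zeta_vh_1(v)$. So $g$ maps this segment to a straight segment in the direction $\hat e$, near which $\partial_{\hat e}\hat u$ is constant. For small $\eta$ we have $|\hat u_v-t_v\circ h_1^{-1}|<\alpha/4$. Hence the $r$-balls about points near the image segment lie in the open star of $h_1(\tau)$, and $\partial_{\hat e}\varphi$ is constant there too. A function whose $\hat e$-derivative is constant near the segment has the same gradient at both ends. This proves (A).

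For (B), the distribution $\partial_w^2\varphi_0$ is a nonnegative measure carried by the walls of $h_1(\cT)$. It has positive density on every interior wall that is not parallel to $w$. So $w$ is parallel to all walls that meet the open $r$-ball $W$ about $y$. Every continuous function that is affine on the simplices of $h_1(\cT)$ therefore has constant $w$-derivative on $W$. Thus $w'=\partial_wh_1^{-1}$ is constant on $W$, and on $h_1^{-1}(W)$ we have $\partial_{w'}h_1=w$ and each $\partial_{w'}t_v$ is constant. Since $\eta$ is much smaller than $r$, the set $h_1^{-1}(W)$ contains the $2\eta$-ball about $g^{-1}(y)$. Near $g^{-1}(y)$ we conclude that $\partial_{w'}g=w$ and that $\partial_{w'}u$ is constant. This proves (B).

Let $\omega$ be a primitive of $1/(\chi+\delta)$. Define $\theta$ on $B'$ by the first formula below. The second holds on $B$ by (A):
\[
\theta=M\nabla\varphi+\sum_v\omega(\hat u_v)\nabla\hat u_v,\qquad
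\theta\circ\hat s=M\nabla\varphi+\sum_v\omega(S_v\circ\hat u)\nabla\hat u_v .
\]
For either map, the quadratic form of the Jacobian at a point $y$ and a unit vector $w$ is $M\partial_w^2\varphi(y)+R(y,w)$, where $R$ is continuous and independent of $M$. The first term is nonnegative. Where it vanishes, (B) removes the second derivatives of $\hat u$ from $R$. With $\xi=\partial_w\hat u(y)\neq0$, what remains is $\sum\omega'(\hat u_v)\xi_v^2$ for $\theta$, and the sum \eqref{eq:weighted} for $\theta\circ\hat s$. Both are positive. By compactness, both Jacobians are positive everywhere when $M$ is large. Now Lemma~\ref{lem:basic}(a) and $\hat s=\theta^{-1}\circ(\theta\circ\hat s)$ give $d(\hat s;g(C))\le2$.

\medskip\noindent\emph{Step 5: conclusion.}
The map $h\circ s\circ h^{-1}$ is conjugate to $\hat s$ by the layer $g\circ h^{-1}$, so its depth near $h(C)$ is at most $4$. Near $C$ we have
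\[
h=(h\circ s\circ h^{-1})^{-1}\circ h\circ s .
\]
By \eqref{eq:into}, the middle factor is applied only on $O$. Hence $d(h;C)\le4+26+2=32$.
\end{proof}

\subsection{Constant Depth Suffices on Every Compact Set}

Representations of $h$ on overlapping sets cannot be glued directly. We combine them through the displacement trick from the theory of transformation groups \cite{And58,BIP08}. It expresses $h$ through a conjugate of a simple map, and that map can be split by a partition of unity.

\begin{theorem}\label{thm:main}
Let $p\ge9$, let $h$ be an orientation-preserving diffeomorphism of $\R^p$, and let $Z$ be compact. There are $\lambda>0$ and smooth maps $f_1,\dots,f_{860}$ of $\R^p$ with $\Lip(f_i)<1$ such that
\[
h=\lambda\,(I+f_{860})\circ\cdots\circ(I+f_1)\qquad\text{on a neighborhood of }Z .
\]
\end{theorem}
\begin{proof}
We may assume that $h$ has compact support. Let $Q_0$ be a cube containing $Z$ and this support in its interior. Choose a compactly supported vector field $\chi(x)e_p$, parallel to the last axis, whose time-one map $T$ moves $Q_0$ off itself. Then $h^{-1}$ is the identity on $T(Q_0)$, so
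\begin{equation}\label{eq:slide}
h=(h\circ T^{-1}\circ h^{-1})\circ T\qquad\text{on }Q_0 .
\end{equation}

Put $j=\lfloor(p-4)/5\rfloor\ge1$, so that $p\le5j+8\le13j$. Apply Theorem~\ref{thm:squeeze} with $K$ the support of $\chi$. Let $\pi:\R^p\to\R^{p-1}$ forget the last coordinate. The tuples $(b_1,\dots,b_{13})$ of vectors in $\R^{p-1}$ for which the sets $\pi(X)+b_i$ have a common point form a set of dimension at most
\[
(p-1)+13(p-1-j)<13(p-1).
\]
So there are arbitrarily small $b_i$ for which the open sets $U_i=\R^{p-1}\setminus(\pi(X)+b_i)$ cover $\R^{p-1}$. Let $\tau_1,\dots,\tau_{13}$ be a smooth partition of unity subordinate to this cover, and let $T_i$ be the time-one map of $-\tau_i(\pi x)\chi(x)e_p$. Each $\tau_i\circ\pi$ is constant along the flow lines, so $T^{-1}=T_1\circ\cdots\circ T_{13}$.

The support of $T_i$ is a compact subset of $K\setminus(X+(b_i,0))$. By Theorem~\ref{thm:squeeze}, some composition $G_i$ of $32$ layers agrees with $h$ on it. Therefore
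\[
h\circ T_i\circ h^{-1}=G_i\circ T_i\circ G_i^{-1}\qquad\text{on all of }\R^p,
\]
because the two sides agree on the image of the support and are the identity elsewhere. The maps $T$ and $T_i$ are positive fibre maps with one-dimensional fibres, so each has depth at most $2$ on any compact set. By \eqref{eq:slide}, $d(h;Z)\le13(32+2+32)+2=860$.
\end{proof}

Since the representation is exact and smooth, the network also reproduces all derivatives of $h$ on $Z$. In particular it has the same Jacobian determinant, which is the quantity that enters the likelihood of a normalizing flow.

\section{Approximation of Homeomorphisms at Constant Depth}

\subsection{i-ResNets and Neural ODEs are Universal Approximators for Homeomorphisms}

\begin{theorem}\label{thm:homeo}
Let $h$ be a homeomorphism of $\R^p$.
\begin{itemize}
\item[(a)] If $p\ge9$ and $h$ preserves orientation, then $h$ is a locally uniform limit of rescaled i-ResNets on $\R^p$ of depth $860$.
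\item[(b)] In all cases, there are rescaled i-ResNets $\phi_n$ of depth $860$ on $\R^q$, where $q=\max(p+1,9)$, such that $\phi_n(x,0)\to(h(x),0)$ locally uniformly.
\end{itemize}
\end{theorem}
\begin{proof}
In dimension at least five, an orientation-preserving homeomorphism of Euclidean space is stable \cite{Kir69}, and hence isotopic to the identity. By isotopy extension \cite{EK71}, it agrees on any given ball with the end of a compactly supported isotopy. Such a map is a uniform limit of compactly supported diffeomorphisms, by work of Munkres, Connell and Bing \cite[Lemma~2]{Mul14}. Theorem~\ref{thm:main} now gives (a). For (b), apply (a) to $h\times L$, where $L$ is a linear isometry of $\R^{q-p}$ chosen so that the product preserves orientation.
\end{proof}

For $p\ge9$ the number of extra dimensions is optimal, since a homeomorphism that reverses orientation is not a limit of homeomorphisms that preserve it. The same number of steps serves for Neural ODEs, and there no separate scalar is needed.

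\begin{corollary}
In the setting of Theorem~\ref{thm:main}, $h$ agrees on $Z$ with the time-$860$ map of a vector field that is Lipschitz in space and piecewise smooth in time, and for which Euler's method with unit step is exact.
\end{corollary}
\begin{proof}
If $F$ is a layer, the maps $F_t=(1-t)I+tF$ for $0\le t\le1$ are layers with uniform constants. They form the flow of the field $(F-I)\circ F_t^{-1}$, whose trajectories are straight and have constant speed. Concatenate these fields for the $860$ layers.
\end{proof}

\subsection{Coupling and Convex Potential Flows are Universal at Constant Depth}

\begin{theorem}\label{thm:coupling}
There is an absolute constant $N$ such that, for $p\ge9$, every orientation-preserving homeomorphism of $\R^p$ is a locally uniform limit of compositions of $N$ affine couplings. It is also such a limit of compositions of $2N$ gradients of smooth strongly convex functions.
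\end{theorem}
\begin{proof}
Call a homeomorphism \emph{shallow} if it is a locally uniform limit of compositions of an absolutely bounded number of smooth couplings. Inverses and bounded products of shallow maps are shallow, and so are limits with a common bound. By Theorem~\ref{thm:homeo}, the first claim follows once layers are shown to be shallow. Put $a=\lfloor p/4\rfloor$, so that $4a\le p<6a$.

\emph{Step 1.} Let $x$ and $z$ be disjoint groups of at most $a$ coordinates each. Let $k_z$ be a smooth family of diffeomorphisms of the $x$-space with positive Jacobian $A$. We show that the map that replaces $x$ by $k_z(x)$ and fixes the other coordinates is shallow.

Choose two more groups $y,y'$ of the same size as $x$. Apply the couplings $y\leftarrow k_z(x)+\delta y$ and $x\leftarrow(x-k_z^{-1}(y))/\delta$. As $\delta\to0$, their composition tends to $(x,y)\mapsto(-A^{-1}y,k_z(x))$. The map $(x,y)\mapsto(y,-x)$ is a product of three linear couplings, and it turns the output into $(k_z(x),A^{-1}y)$.

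It remains to multiply $y$ by $A$, which is a smooth function of $z$ and of the new $x$. We follow the linear construction of \cite{KMR21}. A positive matrix factors smoothly as $LDU$, with $L,U$ unitriangular and $D$ positive diagonal. Multiplication by $D$ is a coupling. For $\Lambda=\operatorname{diag}(1,2,\dots)$ we have $\Lambda L=R\Lambda R^{-1}$, with a unique lower unitriangular $R$ that depends smoothly on $L$. On $(y,y')$, the matrix $\operatorname{diag}(R,R^{-1})$ is a product of six block shears, by Whitehead's identity. It conjugates $\operatorname{diag}(\Lambda,I)$ to $\operatorname{diag}(\Lambda L,I)$. So multiplication by $L$ is shallow, and likewise for $U$.

\emph{Step 2.} Now let $z$ consist of all coordinates outside $x$. Assume that $k_z(x)-x$ is bounded and that $\partial_xk_z$ is uniformly positive. Let $\chi$ be a cutoff equal to $1$ on $[-\frac13,\frac13]$ and to $0$ outside $[-\frac23,\frac23]$. Put
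\[
g_z(x)=x+\chi(x_1/\ell)\,(k_z(x)-x),
\]
and let $T$ translate $x$ by $\ell e_1$. For large $\ell$, each $g_z$ is a diffeomorphism with positive Jacobian, and $k=g\circ T^{-1}\circ g^{-1}\circ T$ on any given compact set.

Choose twelve disjoint closed sets $\Gamma_i\subset\R$, each an $\varepsilon$-periodic union of short intervals. Let $U_i$ be the open set of those $z$ that have fewer than $a/2$ coordinates in $\Gamma_i$. These sets cover the $z$-space, because $p<6a$. For a subordinate partition of unity $\tau_i$, the map $T^{-1}$ is the product of the couplings $T_i$ that translate $x$ by $-\ell\tau_i(z)e_1$.

Fix $i$. Let $\kappa$ be a smooth nondecreasing function that is within $2\varepsilon$ of the identity and locally constant off $\Gamma_i$, and apply it coordinatewise. Then $\kappa(U_i)$ lies in a countable union of affine spaces of dimension less than $a/2$. Write $z=(z^1,z^2)$ with $z^1\in\R^a$. A generic linear map $\Pi z=z^1+Hz^2$ is injective on that union. So on a compact subset of $U_i$, the value $\Pi\kappa(z)$ determines each coordinate of $z$ within $2\varepsilon$. Hence there are a smooth map $\zeta$ and a small $\delta>0$ such that $z^*=\zeta(\Pi(\kappa(z)+\delta z))$ is coordinatewise within $3\varepsilon$ of $z$ on that subset.

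The coordinatewise map $z\mapsto\kappa(z)+\delta z$ is shallow, by at most six applications of Step 1. Follow it by the coupling $z^1\leftarrow\Pi z$, apply $g_{\zeta(z^1)}$ to $x$ using Step 1, and undo the changes to $z$. This shows that $g^i(x,z)=(g_{z^*}(x),z)$ is shallow. As $\varepsilon\to0$, the map $g^i\circ T_i\circ(g^i)^{-1}$ differs from $g\circ T_i\circ g^{-1}$ by $o(1)$ on any prescribed compact set. All these maps preserve $z$, and the maps $g\circ T_i\circ g^{-1}$ are locally Lipschitz in $x$, uniformly in $\varepsilon$. So the product of the twelve approximations tends to $g\circ T^{-1}\circ g^{-1}$, and $k$ is shallow.

\emph{Step 3.} A positive scalar is a product of two couplings. Consider a block $F=I+f$. After changing $f$ outside a large ball, we may assume that it is bounded. Split the coordinates into at most six groups of size at most $a$. Let $F_l$ be the block that keeps only the first $l$ groups of components of $f$. Then $F_l\circ F_{l-1}^{-1}$ changes only group $l$, by a bounded amount. Its fibre derivative sends $e^l$ to $(DF\,e)^l$, where $e$ vanishes in the later groups and $DF\,e$ vanishes in the earlier ones. Hence
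\[
\langle(DF\,e)^l,e^l\rangle=\langle DF\,e,e\rangle\ge(1-\Lip(f))\,|e^l|^2 .
\]
Step 2 applies to each of these maps, so $F$ is shallow.

For the second claim, consider a smooth coupling with functions $s$ and $t$. For large $M$, the function
\[
\tfrac M2|x|^2+\tfrac12\sum_ie^{s_i(x)}y_i^2+\langle t(x),y\rangle
\]
is strongly convex near any given closed ball, and it extends from that ball to a smooth strongly convex function on $\R^p$. Its gradient, followed by the gradient map $(x,y)\mapsto(x/M,y)$, tends to the coupling as $M\to\infty$.
\end{proof}

The second claim carries Ballantine's theorem over to nonlinear maps, including its independence of the dimension. Here the passage to a limit cannot be avoided. The $k$-jets at a point of compositions of $n$ smooth gradients depend on at most $n\binom{p+k+1}{p}$ parameters, while the $k$-jets of diffeomorphisms fill an open set of dimension $p\binom{p+k}{p}$. Letting $k\to\infty$ shows that exact factorization into smooth gradients needs at least $p$ factors in general. For residual blocks, Theorem~\ref{thm:main} gives a factorization that is both exact and dimension-free.

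\begin{thebibliography}{ZGUA20}

\bibitem[AG26a]{AG26a} M.~Abdelgalil and T.~T. Georgiou. The holonomy of optimal mass transport: the smooth case. arXiv:2608.15585, 2026.

\bibitem[AG26b]{AG26b} M.~Abdelgalil and T.~T. Georgiou. A Ballantine-type factorization of diffeomorphisms. arXiv:2609.06180, 2026.

\bibitem[And58]{And58} R.~D. Anderson. The algebraic simplicity of certain groups of homeomorphisms. \emph{American Journal of Mathematics}, 80, 1958.

\bibitem[AS69]{AS69} M.~F. Atiyah and I.~M. Singer. Index theory for skew-adjoint Fredholm operators. \emph{Publications Math\'ematiques de l'IH\'ES}, 37, 1969.

\bibitem[Bal68]{Bal68} C.~S. Ballantine. Products of positive definite matrices. III. \emph{Journal of Algebra}, 10, 1968.

\bibitem[BEL18]{BEL18} P.~L. Bartlett, S.~N. Evans, and P.~M. Long. Representing smooth functions as compositions of near-identity functions with implications for deep network optimization. arXiv:1804.05012, 2018.

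\bibitem[BGC+19]{BGC19} J.~Behrmann, W.~Grathwohl, R.~T.~Q. Chen, D.~Duvenaud, and J.-H. Jacobsen. Invertible residual networks. In \emph{International Conference on Machine Learning}, 2019.

\bibitem[BIP08]{BIP08} D.~Burago, S.~Ivanov, and L.~Polterovich. Conjugation-invariant norms on groups of geometric origin. \emph{Advanced Studies in Pure Mathematics}, 52, 2008.

\bibitem[CRBD18]{CRBD18} R.~T.~Q. Chen, Y.~Rubanova, J.~Bettencourt, and D.~Duvenaud. Neural ordinary differential equations. In \emph{Advances in Neural Information Processing Systems}, 2018.

\bibitem[DRS10]{DRS10} J.~A. De~Loera, J.~Rambau, and F.~Santos. \emph{Triangulations: Structures for Algorithms and Applications}. Springer, 2010.

\bibitem[DSB17]{DSB17} L.~Dinh, J.~Sohl-Dickstein, and S.~Bengio. Density estimation using Real NVP. In \emph{International Conference on Learning Representations}, 2017.

\bibitem[EK71]{EK71} R.~D. Edwards and R.~C. Kirby. Deformations of spaces of imbeddings. \emph{Annals of Mathematics}, 93, 1971.

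\bibitem[FH88]{FH88} M.~H. Freedman and Z.-X. He. Factoring the logarithmic spiral. \emph{Inventiones Mathematicae}, 92, 1988.

\bibitem[GSZ11]{GSZ11} L.~D. Garc\'ia-Puente, F.~Sottile, and C.~Zhu. Toric degenerations of B\'ezier patches. \emph{ACM Transactions on Graphics}, 30(5), 2011.

\bibitem[HCTC21]{HCTC21} C.-W. Huang, R.~T.~Q. Chen, C.~Tsirigotis, and A.~Courville. Convex potential flows: universal probability distributions with optimal transport and convex optimization. In \emph{International Conference on Learning Representations}, 2021.

\bibitem[Hir76]{Hir76} M.~W. Hirsch. \emph{Differential Topology}. Springer, 1976.

\bibitem[ITT+23]{ITT23} I.~Ishikawa, T.~Teshima, K.~Tojo, K.~Oono, M.~Ikeda, and M.~Sugiyama. Universal approximation property of invertible neural networks. \emph{Journal of Machine Learning Research}, 24, 2023.

\bibitem[Kir69]{Kir69} R.~C. Kirby. Stable homeomorphisms and the annulus conjecture. \emph{Annals of Mathematics}, 89, 1969.

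\bibitem[KMR21]{KMR21} F.~Koehler, V.~Mehta, and A.~Risteski. Representational aspects of depth and conditioning in normalizing flows. In \emph{International Conference on Machine Learning}, 2021.

\bibitem[LCF+22]{LCF22} J.~Lyu, Z.~Chen, C.~Feng, W.~Cun, S.~Zhu, Y.~Geng, Z.~Xu, and Y.~Chen. Universality of parametric coupling flows over parametric diffeomorphisms. arXiv:2202.02906, 2022.

\bibitem[M\"ul14]{Mul14} S.~M\"uller. Uniform approximation of homeomorphisms by diffeomorphisms. \emph{Topology and its Applications}, 178, 2014. arXiv:0901.1002.

\bibitem[Phi94]{Phi94} N.~C. Phillips. How many exponentials? \emph{American Journal of Mathematics}, 116, 1994.

\bibitem[Sta62]{Sta62} J.~Stallings. The piecewise-linear structure of Euclidean space. \emph{Proceedings of the Cambridge Philosophical Society}, 58, 1962.

\bibitem[TIT+20]{TIT20} T.~Teshima, I.~Ishikawa, K.~Tojo, K.~Oono, M.~Ikeda, and M.~Sugiyama. Coupling-based invertible neural networks are universal diffeomorphism approximators. In \emph{Advances in Neural Information Processing Systems}, 2020.

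\bibitem[ZGUA20]{ZGUA20} H.~Zhang, X.~Gao, J.~Unterman, and T.~Arodz. Approximation capabilities of neural ODEs and invertible residual networks. In \emph{International Conference on Machine Learning}, 2020. arXiv:1907.12998.

\end{thebibliography}

\end{document}
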